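\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\fNN}{\hat f_{n,k}}

\title{Sharp Rates for Nearest Neighbor Classifiers\\ under Mirror Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

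\begin{abstract}
We study when the $k$-nearest neighbor classifier learns at a parametric rate. Yang and Zhang proved that its excess risk in logistic regression with standard Gaussian features is $O(d/n)$ if $d\ge C\log n$, and conjectured that this condition is unnecessary. We prove the conjecture, and show that Gaussianity is unnecessary as well. For every log-concave design that is mirror symmetric about the decision boundary, and $k$ proportional to $n$, we determine the excess risk up to constant factors at all dimensions, sample sizes and noise levels. It is $\Theta(\min\{1,d/n\})$ for isotropic designs with unit noise. The symmetry is necessary: without it, the classifier is inconsistent for an interval of ratios $k/n$. For standard Gaussian features with $d\ge3$, we also find the order of the risk for every $k\le n/2$. In high dimension we compute the leading constant, which is smallest when $k\approx0.27n$.
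\end{abstract}

\section{Introduction}

The scaling law of a learning rule records how its test error falls as the training set grows. For nearest neighbor classifiers, worst-case theory predicts a law that flattens quickly with the dimension. On particular distributions the law is much steeper. Which distributions are these, and what is the exact law?

We consider binary classification from $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\R^d\times\{0,1\}$. Write $\eta(x)\triangleq\P[Y=1\mid X=x]$ for the regression function, $R(f)\triangleq\P[f(X)\ne Y]$ for the test error, and $R^*$ for its minimum. Our object is the \emph{expected excess risk} of the $k$-nearest neighbor ($k$-NN) classifier $\fNN$,
\[
\Ex_{n,k}\triangleq\E R(\fNN)-R^*.
\]
The basic example has logistic labels,
\begin{equation}\label{eq:logit}
\eta(x)=\frac1{1+e^{-\theta^\top x/\sigma}},\qquad \|\theta\|=1,
\end{equation}
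where $\sigma\ge0$ is the noise level and $\sigma=0$ means $Y=\ind{\theta^\top X>0}$. When also $X\sim\cN(0,I_d)$, we speak of the \emph{standard logistic model}. For this model with $\sigma=1$, Yang and Zhang \cite[Theorem 3]{YZ25} found constants $c_0,c,C$ such that
\begin{equation}\label{eq:YZ}
\Ex_{n,k}\le\frac{cd}{n}\qquad\text{if } k=\lfloor c_0n\rfloor\text{ and } d\ge C\log n,
\end{equation}
and they gave a minimax lower bound of the same order. Their theorem leaves three questions.
\begin{itemize}
\item \emph{Dimension.} The condition $d\ge C\log n$ does not allow $n\to\infty$ for a fixed distribution. They conjecture that it can be dropped \cite[Remark 5]{YZ25}.
\item \emph{Design.} The fast rate disappears when two of the Gaussian coordinates are replaced by a uniform point of a suitable rectangle \cite[Theorem 5]{YZ25}. Which property of the features separates the two cases?
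\item \emph{Neighbor order and noise.} What is the risk for other values of $k$ and $\sigma$, and which $k$ is best?
\end{itemize}

\subsection{Contributions}

We trace the fast rate to the symmetry of the design under reflection in the decision boundary. Under this symmetry, the risk is governed by the variance of the squared distance from a test point to a training point.

\paragraph{Matching bounds for log-concave designs.}
For every mirror symmetric log-concave design and every $k$ with $k/n$ bounded away from $0$ and $1$, Theorem~\ref{thm:main} determines $\Ex_{n,k}$ up to constants. There is no condition on $n$, $d$ or $\sigma$, and the coordinates may be dependent. For isotropic designs with $\sigma=1$ it reads
\[
\Ex_{n,k}\asymp\min\{1,d/n\}.
\]
The Gaussian case of the upper bound is the conjecture of Yang and Zhang.

\paragraph{Necessity of the symmetry.}
If a log-concave design has mass on both sides of the boundary and is not mirror symmetric, then $k$-NN is inconsistent for an interval of ratios $k/n$ (Theorem~\ref{thm:converse}). Among these designs, the parametric rate therefore holds at every ratio \emph{if and only if} the design is symmetric.

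\paragraph{The dependence on the neighbor order.}
In the standard logistic model with $d\ge3$, Theorem~\ref{thm:allk} gives the order of $\Ex_{n,k}$ for all $1\le k\le n/2$ and all $\sigma$. At $\sigma=1$,
\begin{equation}\label{eq:intro-allk}
\Ex_{n,k}\asymp\min\Big\{1,\ \frac1k+\frac{d}{k\log(n/k)}\Big\}.
\end{equation}
Theorem~\ref{thm:const} gives the limit of $(n/d)\,\Ex_{n,k}$ in high dimension, and hence the optimal ratio $k/n$.

\paragraph{Connection to previous results.}
Like \cite{CD14,YZ25}, we analyze the vote through the average label in a ball around the test point. The observation that, in the standard logistic model, this average has the correct sign at every radius is due to \cite{YZ25}. They estimate its size by a local limit theorem, which needs $d$ to be large. We use instead that suitably weighted distribution functions of the squared distance are log-concave. This bounds their slopes from both sides in any dimension.

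\subsection{Background on Nearest Neighbor Classifiers}

Order the training points by their Euclidean distance to $x$. Let $R_{(i)}(x)$ and $Y_{(i)}(x)$ be the distance and the label of the $i$th point. All our designs have densities, so ties have probability zero. The classifier is
\[
\fNN(x)\triangleq\mathbf 1\Big\{\sum_{i=1}^kY_{(i)}(x)\ge k/2\Big\}.
\]
If $\eta$ is $\beta$-H\"older, the margin exponent is $\alpha$, and the density is suitably bounded below, a tuned $k$ gives the rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ \cite{CD14,GKM16}. This is the minimax rate under such assumptions \cite{AT07}.

\begin{remark}[Other fast rates]
Exponential and nearly exponential rates are known when there is no mass, or exponentially little, near the decision boundary \cite{CD14,YSL26}. The standard logistic model with $\sigma>0$ satisfies neither condition. The risk expansions of \cite{HPS08,Sam12,CBS20} concern fixed $d$ and $k=o(n)$, and do not yield the rate $d/n$.
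\end{remark}

\paragraph{Notations}
We write $x=(t,w)$ and $X=(T,W)$, where $t=\theta^\top x$ and $w\in\R^{d-1}$ is the component in the hyperplane $H\triangleq\theta^\perp$. The mirror image of $x$ is $\bar x\triangleq(-t,w)$. Let $h\triangleq2\eta-1$, let $B_r(x)$ be the open ball, and let $\mu_r(x)\triangleq\P[X\in B_r(x)]$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $a\wedge b\triangleq\min\{a,b\}$. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ are positive and absolute, unless a dependence is indicated.

\section{Two-sided Error Rates}\label{sec:general}

For $u>0$ let $g(u)\triangleq1\wedge(u/\sigma)$, with $g\equiv1$ when $\sigma=0$. Note that $g(1)\asymp1/(1+\sigma)$.

\begin{definition}\label{def:mirror}
The law of $(X,Y)$ is a \emph{mirror model} with noise level $\sigma\in[0,\infty)$ if
\begin{enumerate}[label=(\roman*)]
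\item $X$ has a log-concave density $p$ with $p(\bar x)=p(x)$;
\item $h(\bar x)=-h(x)$ and $g(t)/4\le h(x)\le g(t)$ whenever $t>0$;
\item $\E X=0$ and $\E T^2=1$.
\end{enumerate}
\end{definition}

Condition (iii) is a normalization, since $k$-NN commutes with translations and dilations. Condition (ii) holds for the logistic link, where $h(x)=\tanh(t/(2\sigma))$, and for the probit link. It also lets $\eta$ depend on $w$. Condition (i) covers spherically symmetric log-concave laws with any $\theta$, and $\cN(0,\Sigma)$ with $\theta$ an eigenvector of $\Sigma$. It also covers any symmetric log-concave $T$ together with an arbitrary independent log-concave $W$.

\subsection{Pointwise Error Probabilities}

We treat a test point together with its mirror image. For $t>0$ let
\[
\err(x)\triangleq\P[\fNN(x)=0]+\P[\fNN(\bar x)=1].
\]
The excess risk weights each disagreement with the Bayes rule by $|h|$, so in a mirror model
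\begin{equation}\label{eq:excess}
\Ex_{n,k}=\int_{t>0}h(x)\err(x)\,p(x)\dd x.
\end{equation}
The error at $x$ is determined by the \emph{signal} $m_r(x)\triangleq\E[h(X)\mid X\in B_r(x)]$. For $m\in[0,1]$ put
\[
\beta_k(m)\triangleq\P\big[\mathrm{Binom}(k,\tfrac{1+m}2)<\tfrac k2\big]+\P\big[\mathrm{Binom}(k,\tfrac{1-m}2)\ge\tfrac k2\big].
\]

\begin{prop}\label{prop:vote}
In a mirror model, let $t>0$ and $1\le k<n$. Then $m_r(x)\ge0$ whenever $\mu_r(x)>0$, and
\[
\err(x)=\E\,\beta_k\big(m_{R_{(k+1)}(x)}(x)\big),\qquad
\tfrac12(1-m^2)^k\le\beta_k(m)\le(1-m^2)^{k/2}.
\]
\end{prop}

The main step is to find the order of the signal. Let $v(x)^2\triangleq\Var\big(\|X-x\|^2\big)$.

\begin{prop}\label{prop:signal}
In a mirror model, let $\delta\in(0,\frac12)$, $t>0$ and $\delta\le\mu_r(x)\le1-\delta$. Then, with constants depending only on $\delta$,
\[
m_r(x)\asymp\frac{t}{(1+\sigma)\,v(x)}.
\]
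\end{prop}

This holds at every test point, however far from the origin, so no exceptional set has to be discarded.

\subsection{Excess Risk Bounds via the Effective Dimension}

Let $\Sigma$ be the covariance matrix of $X$. Averaging $v^2$ over the test point gives the \emph{effective dimension}
\begin{equation}\label{eq:deff}
\deff\triangleq\E\,v(X)^2=\Var(\|X\|^2)+4\tr(\Sigma^2).
\end{equation}
We state rates through the function
\[
\Psi_\sigma(b)\triangleq(b\wedge1)\,g(b\wedge1)=\min\Big\{b,\ \frac{b^2}{\sigma},\ 1,\ \frac1\sigma\Big\}.
\]
It is the order of the excess risk incurred by guessing at random within distance $b$ of $H$.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,\frac12)$. For every mirror model, in any dimension $d\ge1$, and all positive integers $n,k$ with $\varepsilon n\le k\le(1-\varepsilon)n$,
\[
\Ex_{n,k}\asymp\Psi_\sigma\bigg((1+\sigma)\sqrt{\frac{\deff}{n}}\bigg),
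\]
where the constants depend only on $\varepsilon$.
\end{theorem}

For Gaussian designs, $\deff=6\tr(\Sigma^2)$. For any log-concave design with $\Sigma=I_d$, the thin-shell theorem of Klartag and Lehec \cite[Theorem 1.1]{KL25} states that $\Var(\|X\|^2)\lesssim d$, so $\deff\asymp d$. Letwin \cite[Theorem 1.2]{Let26} proved that $\Var(Z^\top MZ)\le8\tr(M^2)$ for isotropic log-concave $Z$ and symmetric $M$. Taking $Z=\Sigma^{-1/2}X$ and $M=\Sigma$ gives $4\tr(\Sigma^2)\le\deff\le12\tr(\Sigma^2)$ in general. We use these two results only for the non-Gaussian cases of the next corollary.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:main} with $\sigma=1$, we have $\Ex_{n,k}\asymp\min\{1,\tr(\Sigma^2)/n\}$. In particular, for each $c_0\in(0,1)$ the bound in \eqref{eq:YZ} holds for all $d\ge1$ and $n\ge1/c_0$, with $c$ depending only on $c_0$.
\end{corollary}

\paragraph{Proof Sketch.}
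Labels in $B_r(x)\cap B_r(\bar x)$ cancel by symmetry. What remains is a crescent on which $\|X-x\|^2$ is within $4tT$ of $r^2$. Its weighted mass is controlled by increments of log-concave functions of $r^2$. We bound their slopes below by Chebyshev's inequality and above by the Carbery--Wright inequality, and both bounds have order $1/v(x)$. This gives Proposition~\ref{prop:signal}. The vote is unreliable where $km_r(x)^2\lesssim1$, and we integrate over this band. The full proofs are in Appendix~\ref{app:general}.

\medskip
The next result shows that the symmetry cannot be removed.

\begin{theorem}[Necessity]\label{thm:converse}
Let the labels follow \eqref{eq:logit} with any $\sigma\ge0$, and let $X$ have a log-concave density with positive mass on both sides of $H$. If the law of $X$ is not invariant under $x\mapsto\bar x$, then there is a nonempty open interval $J\subseteq(0,1)$ such that
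\[
\liminf_{n\to\infty}\Ex_{n,\lfloor\rho n\rfloor}>0\qquad\text{for all }\rho\in J.
\]
If moreover $X\sim\cN(0,\Sigma)$, one can take $J=(0,1)$.
\end{theorem}

\begin{remark}[The rectangle example]
The modified logistic model of \cite{YZ25} has a log-concave design, and its decision boundary is not an axis of symmetry of the rectangle. It thus falls under Theorem~\ref{thm:converse}. If the boundary is turned onto an axis, Theorem~\ref{thm:main} gives the rate $d/n$ for the same features.
\end{remark}

\section{Sharp Rates for the Standard Logistic Model}\label{sec:gauss}

In this section $X\sim\cN(0,I_d)$ and the labels follow \eqref{eq:logit}. We first let $k/n$ be arbitrarily small, and then compute the leading constant when $k$ is proportional to $n$.

\subsection{Rates for Every Neighbor Order}

\begin{theorem}\label{thm:allk}
For all $d\ge3$, $\sigma\ge0$ and $1\le k\le n/2$, with absolute constants,
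\[
\Ex_{n,k}\asymp\Psi_\sigma(b_{n,k}),\qquad
b_{n,k}\triangleq\frac{\sigma+(k/n)^{1/d}}{\sqrt k}\sqrt{1+\frac d{\log(n/k)}}.
\]
\end{theorem}

At $\sigma=1$ this is \eqref{eq:intro-allk}. A rate $O(d/k)$ was suggested in \cite[Remark 3]{YZ25}. The theorem confirms it, and shows that the true order, once below a constant, is smaller by the factor $d\wedge\log(n/k)$.

\paragraph{Proof Sketch.}
For the upper bound, we show that a ball carries at least as much signal as a Gaussian kernel $e^{-\lambda\|X-x\|^2}$ (Lemma~\ref{lem:compare}). Here $\lambda$ is the logarithmic slope of the distribution function of $\|W-w\|^2$, which we estimate from the mass of the ball. A reflection argument reduces test points with $t>1$ to $t=1$; a monotonicity of this kind was proposed in \cite[Remark 5]{YZ25}. For the lower bound, we use the rotational symmetry about the axis through $x$, together with an entropy bound on the width of the conditioned law. See Appendix~\ref{app:allk}.

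\begin{remark}[Multiphase rates at low noise]
With $L=\log(n/k)$ and $d\ge3$, we have $nb_{n,k}^2\ge(1+\sigma)^2d\,e^{L/3}/L\gtrsim(1+\sigma)^2d$. Hence $k\asymp n$ is optimal up to constants among all $k\le n/2$, at every noise level. For $0<\sigma<1$, the optimal risk has order $1$ for $n\le d$, order $\sqrt{d/n}$ for $d\le n\le d/\sigma^2$, and order $d/(\sigma n)$ afterwards. For $\sigma=0$ and $n\ge d$, no $k\le n/2$ improves on $\sqrt{d/n}$, although other methods learn noiseless halfspaces at rate $d/n$ \cite{HLW94}.
\end{remark}

\subsection{The Leading Constant and the Optimal Neighbor Order}

\begin{theorem}\label{thm:const}
Fix $\sigma>0$ and $\rho\in(0,1)$. Let $z_\rho\triangleq\Phi^{-1}(\rho)$ and $a_\sigma\triangleq\E[T\tanh(T/(2\sigma))]$. If $d\to\infty$, $n/d\to\infty$ and $k/n\to\rho$, then
\[
\frac nd\,\Ex_{n,k}\longrightarrow\frac{3}{8\sqrt{2\pi}\,\sigma a_\sigma^2}\cdot\frac{\rho}{\phi(z_\rho)^2}.
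\]
\end{theorem}

There is no upper limit on the growth of $n$ with $d$. The proof is in Appendix~\ref{app:const}.

\begin{remark}[The optimal ratio]
The limit is smallest when $\phi(z_\rho)=-2\rho z_\rho$, that is, at $\rho\approx0.27$, whatever the noise level. The same one-dimensional optimization underlies Kelley's 27 percent rule for extreme groups \cite{Kel39}.
\end{remark}

\section{Conclusions and Discussions}

Among log-concave designs, mirror symmetry is what allows nearest neighbors to learn a logistic model at the parametric rate for every ratio $k/n$. Under this symmetry the design affects the order of the risk only through $\deff$.

Two questions remain open here. For $k=o(n)$ we have treated only standard Gaussian features with $d\ge3$, and other designs may have a different dependence on $k/n$. Also, Theorem~\ref{thm:converse} is qualitative. It would be useful to relate the limiting error to a measure of asymmetry, since this would predict how long the fast phase lasts for nearly symmetric data.

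\begin{thebibliography}{GKM16}\small
\bibitem[AT07]{AT07} J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35, 2007.
\bibitem[BT76]{BT76} A. Baernstein and B. A. Taylor. Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space. \emph{Duke Math. J.} 43, 1976.
\bibitem[CBS20]{CBS20} T. I. Cannings, T. B. Berrett and R. J. Samworth. Local nearest neighbour classification with applications to semi-supervised learning. \emph{Ann. Statist.} 48, 2020.
\bibitem[CD14]{CD14} K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. \emph{NeurIPS}, 2014.
\bibitem[CH62]{CH62} R. Courant and D. Hilbert. \emph{Methods of Mathematical Physics}, Vol.~II. Interscience, 1962.
\bibitem[CM26]{CM26} J. Chen and A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260, 2026.
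\bibitem[CW01]{CW01} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 2001.
\bibitem[GKM16]{GKM16} S. Gadat, T. Klein and C. Marteau. Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. \emph{Ann. Statist.} 44, 2016.
\bibitem[HLW94]{HLW94} D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.} 115, 1994.
\bibitem[HM24]{HM24} D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. \emph{COLT}, 2024.
\bibitem[HPS08]{HPS08} P. Hall, B. U. Park and R. J. Samworth. Choice of neighbor order in nearest-neighbor classification. \emph{Ann. Statist.} 36, 2008.
\bibitem[Kel39]{Kel39} T. L. Kelley. The selection of upper and lower groups for the validation of test items. \emph{J. Educ. Psychol.} 30, 1939.
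\bibitem[KL25]{KL25} B. Klartag and J. Lehec. Thin-shell bounds via parallel coupling. arXiv:2507.15495, 2025.
\bibitem[Kpo11]{Kpo11} S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. \emph{NeurIPS}, 2011.
\bibitem[KR92]{KR92} E. Kaufmann and R.-D. Reiss. On conditional distributions of nearest neighbors. \emph{J. Multivariate Anal.} 42, 1992.
\bibitem[KS16]{KS16} A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.} 44, 2016.
\bibitem[Let26]{Let26} B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
\bibitem[LV07]{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30, 2007.
\bibitem[Pr\'e73]{Pre73} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem[Sam12]{Sam12} R. J. Samworth. Optimal weighted nearest neighbour classifiers. \emph{Ann. Statist.} 40, 2012.
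\bibitem[YSL26]{YSL26} L. Yang, S. Shafaei and C. Lan. Near-exponential convergence rates for kNN classification based on Boltzmann margin. \emph{UAI}, 2026. arXiv:2606.10361.
\bibitem[YZ25]{YZ25} P. Yang and J. Zhang. Fast and multiphase rates for nearest neighbor classifiers. \emph{COLT}, 2025. Numbering follows the full version, arXiv:2308.08247.
\end{thebibliography}

\appendix

\section{Additional Related Works}

\paragraph{Nearest neighbors.}
Chaudhuri and Dasgupta \cite{CD14} bound the error of $k$-NN above and below through the set where the ball averages of $\eta$ are within about $k^{-1/2}$ of $1/2$. Proposition~\ref{prop:vote} is a version of this principle for symmetric problems; our contribution is the evaluation of the averages. The instance learnability of \cite{YZ25} is built from the ratio $(1+m_r)/(1-m_r)$, so Proposition~\ref{prop:signal} also extends their lower bound on it to all mirror models. Adaptation to a low intrinsic dimension \cite{Kpo11} is a separate effect, as our designs are full-dimensional.

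\paragraph{Logistic regression.}
The optimal rates for estimating the parameter under a Gaussian design, including their dependence on the noise level, are studied in \cite{HM24,CM26}. Those estimators use the form of the model, which $k$-NN does not.

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\subsection{Preliminaries}

We use four known facts. Here $X$ is any random vector with a log-concave density.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} Marginals of log-concave functions are log-concave \cite{Pre73}. Hence linear images and independent sums of log-concave vectors are log-concave. Also, if $\psi\ge0$ is log-concave with $\E\psi(X)<\infty$ and $Q$ is convex, then $y\mapsto\E[\psi(X)\ind{Q(X)<y}]$ is log-concave, because $\{(x,y):Q(x)<y\}$ is convex.
\item\label{L2} A log-concave density on $\R$ with mean $0$ and variance $1$ is at most $1$ everywhere and at least $1/8$ at the origin \cite[Lemma 5.5]{LV07}.
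\item\label{L3} A log-concave density on $\R^2$ with mean $0$ and identity covariance is at most $Ce^{-c\|z\|}$ at each point $z$; see \cite{KS16}.
\item\label{L4} If $Q\neq0$ is a polynomial of degree at most two, then $\P[|Q(X)|\le a\|Q(X)\|_{L^2}]\le C\sqrt a$ for all $a>0$ \cite[Theorem 8]{CW01}.
\end{enumerate}

\begin{lemma}\label{lem:slab}
Let $(A,Z)$ have a log-concave density on $\R^2$ and the same law as $(A,-Z)$. Then, for $u>0$,
\[
\E[A^2\ind{|Z|\le u}]\lesssim\frac{u\,\E A^2}{\|Z\|_{L^2}},\qquad
\P[|Z|\le|A|]\lesssim\frac{\|A\|_{L^2}}{\|Z\|_{L^2}}.
\]
\end{lemma}
\begin{proof}
The variable $Z$ is centered and uncorrelated with $A$. Let $s_A^2=\Var A$. By \ref{L3}, the density at $(a,z)$ is at most $C(s_A\|Z\|_{L^2})^{-1}e^{-c|a-\E A|/s_A}$. Integrate this bound, first in $z$ and then in $a$.
\end{proof}

The following bounds are immediate from the definitions and $\E T^2=1$. For $0<a\le1$,
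\begin{equation}\label{eq:gfacts}
\begin{gathered}
g(au)\ge ag(u),\qquad \E g(|T|)\le g(1),\qquad \E[|T|g(|T|)]\le g(1),\\
a^2\Psi_\sigma(b)\le\Psi_\sigma(ab)\le\Psi_\sigma(b),\qquad \Psi_\sigma(b)\ge g(1)(b^2\wedge1).
\end{gathered}
\end{equation}
In particular, $\Ex_{n,k}\le g(1)$ in every mirror model.

Let $U\triangleq\mu_{R_{(k+1)}(x)}(x)$. Whatever $x$ is, $U$ is distributed as the $(k+1)$th smallest of $n$ independent uniform variables on $[0,1]$. The moments of the beta law, and Markov's inequality for binomial counts, give
\begin{equation}\label{eq:U}
\begin{gathered}
\E U=\frac{k+1}{n+1},\qquad \Var U\le\frac1{4n},\qquad \E U^2\le\frac{6k^2}{n^2},\\
\P[U<u]\le\frac{nu}k,\qquad \P[U>1-u]\le\frac{nu}{n-k}.
\end{gathered}
\end{equation}

Finally, let $D_0\triangleq\|X-(0,w)\|^2$ and $v_0(w)^2\triangleq\Var D_0$. We have $\|X-x\|^2=D_0-2tT+t^2$, and $D_0$ is uncorrelated with $T$ in a mirror model. Therefore
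\begin{equation}\label{eq:v}
v(x)^2=v_0(w)^2+4t^2.
\end{equation}
When $d=1$ the variable $w$ is absent, and integrals over $w$ are omitted.

\subsection{Proofs of Propositions~\ref{prop:vote} and~\ref{prop:signal}}

In both proofs, $D\triangleq\|X-x\|^2$, $s\triangleq r^2$ and $N\triangleq\mu_r(x)m_r(x)=\E[h(X)\ind{D<s}]$.

\begin{proof}[Proof of Proposition~\ref{prop:vote}]
Since $\|\bar X-x\|^2=D+4tT$, reflecting the part of the expectation where $T<0$ gives
\begin{equation}\label{eq:crescent}
N=\E\big[h(X)\ind{T>0,\ s-4tT\le D<s}\big]\ge0.
\end{equation}
Given $R_{(k+1)}(x)=r$, the number of votes for the label $1$ is $\mathrm{Binom}(k,\frac{1+m_r(x)}2)$ \cite{KR92}. The radius has the same law at $x$ and at $\bar x$, and $m_r(\bar x)=-m_r(x)$. This proves the formula for $\err(x)$.

Let $\pi_\pm$ be the mass functions of $\mathrm{Binom}(k,\frac{1\pm m}2)$. Then $\beta_k(m)=\sum_j\pi_+(j)\wedge\pi_-(j)$, while $\sum_j\sqrt{\pi_+(j)\pi_-(j)}=(1-m^2)^{k/2}$. The first sum is at most the second. By Cauchy--Schwarz, it is at least half the square of the second. These are Le Cam's inequalities.
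\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signal}]
Constants may depend on $\delta$. Write $v=v(x)$, so that $t\le v/2$ by \eqref{eq:v}. We must show that $N\asymp g(1)t/v$. Put $a=\delta/16$. Then $g(a)\gtrsim g(1)$, and $\P[0<T<a]\le a$ by \ref{L2}.

\medskip\noindent\textbf{Lower bound.}
Let $P_\pm=\P[\pm T>0,\ D<s]$. The event in \eqref{eq:crescent} has probability $P_+-P_-\ge0$. If this is at least $\delta/2$, then $N\ge\frac14g(a)(\delta/2-a)\gtrsim g(1)t/v$.

Otherwise $P_++P_-\in[\delta,1-\delta]$ yields $\delta/2\le P_+\le\frac12-\frac\delta4$. The nondecreasing function
\[
G(y)\triangleq\P[T\ge a,\ D<y]
\]
is log-concave by \ref{L1}, and $\frac\delta4\le G(s)\le\frac12-\frac\delta4$. Let $s'=\E D+4v/\sqrt\delta$. Chebyshev's inequality gives $G(s')\ge\frac12-a-\frac\delta{16}=\frac12-\frac\delta8$, so $s'>s$. It also gives $s\ge\E D-v/\sqrt\delta$, because $\P[D<s]\ge\delta$. Hence
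\[
\lambda\triangleq\frac{\log G(s')-\log G(s)}{s'-s}\gtrsim\frac1v.
\]
By concavity of $\log G$, we have $G(s-y)\le G(s)e^{-\lambda y}$ for $y\ge0$. Restricting \eqref{eq:crescent} to $T\ge a$,
\[
N\ge\tfrac14g(a)\big(G(s)-G(s-4ta)\big)\gtrsim g(1)\big(1-e^{-4ta\lambda}\big)\gtrsim g(1)\,t/v.
\]

\medskip\noindent\textbf{Upper bound.}
Since $\|D-s\|_{L^2}\ge v$, \ref{L4} provides $\Delta=c\delta^2v$ with $\P[|D-s|\le2\Delta]\le\delta/2$. Thus $\P[D<s-2\Delta]\ge\delta/2$. If $t>\delta\Delta/16$, then $N\le g(1)\lesssim g(1)t/v$.

Assume now that $t\le\delta\Delta/16$. Markov's inequality gives $\P[4t|T|>\Delta]\le\delta/4$, so $\P[D+4t|T|<s-\Delta]\ge\delta/4$. The variable $D_0+t^2+2t|T|$ is invariant under the reflection. It is at most $D+4t|T|$, with equality when $T>0$. Therefore
\begin{equation}\label{eq:inner}
\P[T>0,\ D+4tT<s-\Delta]\ge\delta/8.
\end{equation}
For $\tau\in[0,4t]$ define
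\[
G_\tau(y)\triangleq\E\big[Tg(T)\ind{T>0,\ D+\tau T<y}\big].
\]
This function is nondecreasing, log-concave by \ref{L1}, and at most $g(1)$ by \eqref{eq:gfacts}. By \eqref{eq:inner}, $G_\tau(s-\Delta)\ge ag(a)(\delta/8-a)\gtrsim g(1)$. So on $[s,\infty)$ the slope of $\log G_\tau$ is at most
\[
\frac1\Delta\log\frac{G_\tau(s)}{G_\tau(s-\Delta)}\lesssim\frac1v,
\]
and $G_\tau$ is Lipschitz there with constant $\lesssim g(1)/v$.

On the event $\{T>0,\ D<s<D+4tT\}$, for all small enough $\zeta>0$,
\[
\frac1\zeta\int_0^{4t}T\,\ind{s\le D+\tau T<s+\zeta}\dd\tau=1.
\]
This event differs from the one in \eqref{eq:crescent} by a null set. Using $h\le g$, Fatou's lemma and Fubini's theorem, we conclude that
\[
N\le\liminf_{\zeta\downarrow0}\int_0^{4t}\frac{G_\tau(s+\zeta)-G_\tau(s)}\zeta\dd\tau\lesssim g(1)\,t/v.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Constants may depend on $\varepsilon$. Put $\kappa=ng(1)^2$ and $b=\sqrt{\deff/\kappa}$. By \eqref{eq:gfacts} it suffices to prove $\Ex_{n,k}\asymp\Psi_\sigma(b)$. Let $\delta=\varepsilon/4$. Since $\E U\in[\varepsilon,1-\varepsilon/2]$, the bounds in \eqref{eq:U} give
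\begin{equation}\label{eq:typical}
\P\big[U\notin[\delta,1-\delta]\big]\le\min\{1/2,\ C/n\}.
\end{equation}

\paragraph{Upper bound.}
By \eqref{eq:v}, $t^2/v(x)^2\ge\min\{t^2/(2v_0(w)^2),1/8\}$. Propositions~\ref{prop:vote} and~\ref{prop:signal}, with \eqref{eq:typical} and $\kappa\le n$, then give
\begin{equation}\label{eq:err-upper}
\err(x)\le\exp\Big(-\frac{c\kappa t^2}{v_0(w)^2}\Big)+\frac C\kappa.
\end{equation}
As $\Ex_{n,k}\le g(1)$, we may assume $b\le1$. Since $\deff\ge4$, the last term of \eqref{eq:err-upper} contributes $\lesssim g(1)b^2\le\Psi_\sigma(b)$ to \eqref{eq:excess}.

The function $t\mapsto p(t,w)$ is even and log-concave, so it is nonincreasing for $t>0$. Let $p_0(w)$ be its limit as $t\downarrow0$. We claim that
\begin{equation}\label{eq:section}
\int p_0(w)\dd w\le1,\qquad\int v_0(w)^2p_0(w)\dd w\lesssim\deff.
\end{equation}
The first bound follows from \ref{L2} and monotone convergence. For the second, choose orthonormal coordinates in which $W$ has diagonal covariance, with entries $\lambda_i$. Then
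\[
v_0(w)^2=\Var(\|X\|^2-2w^\top W)\le2\Var(\|X\|^2)+8\sum_i\lambda_iw_i^2.
\]
Lemma~\ref{lem:slab} applied to $(W_i,T)$ gives $\E[W_i^2\ind{|T|\le u}]\lesssim u\lambda_i$. Together with $\P[|T|\le u]\le2u$ and \eqref{eq:deff}, this shows that $\E[v_0(W)^2\ind{|T|\le u}]\lesssim u\,\deff$. Divide by $2u$ and apply Fatou's lemma as $u\downarrow0$ to obtain \eqref{eq:section}.

Using $p\le p_0$, \eqref{eq:section} and Cauchy--Schwarz, the first term of \eqref{eq:err-upper} contributes at most
\[
\int p_0(w)\int_0^\infty g(t)e^{-c\kappa t^2/v_0(w)^2}\dd t\dd w
\lesssim\int p_0(w)\min\Big\{\frac{v_0(w)}{\sqrt\kappa},\frac{v_0(w)^2}{\sigma\kappa}\Big\}\dd w
\lesssim\min\Big\{b,\frac{b^2}\sigma\Big\}=\Psi_\sigma(b).
\]

\paragraph{Lower bound.}
Given $W$, the variable $T$ is symmetric and unimodal, so its law is a mixture of centered uniform laws. Hence $\E[T^4\mid W]\ge\frac95\E[T^2\mid W]^2$, and for every $w$,
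\[
v_0(w)^2\ge\E\Var(T^2\mid W)\ge\tfrac45.
\]
By \eqref{eq:v}, $\deff=\E v_0(W)^2+4\le6\,\E v_0(W)^2$. Since $v_0^2$ is a polynomial of degree at most two, \ref{L4} gives a constant $c$ such that $\mathcal A\triangleq\{w:v_0(w)^2\ge c\,\deff\}$ satisfies $\P[W\in\mathcal A]\ge\frac12$. For $0<t\le\frac18$, the monotonicity of $p$ gives
\[
\tfrac12\le\P[|T|<\tfrac18]+\P[|T|>3]+6\int_{\mathcal A}p(t,w)\dd w\le\tfrac14+\tfrac19+6\int_{\mathcal A}p(t,w)\dd w.
\]
Thus $\int_{\mathcal A}p(t,w)\dd w\ge1/50$.

Let $t_0=c_1(b\wedge1)$ with $c_1\le\frac18$. If $w\in\mathcal A$, $0<t\le t_0$ and $\mu_r(x)\in[\delta,1-\delta]$, Proposition~\ref{prop:signal} gives $km_r(x)^2\le Ct^2/b^2$. This is at most $\frac12$ when $c_1$ is small enough. Since $(1-m^2)^k\ge1-km^2$, Proposition~\ref{prop:vote} and \eqref{eq:typical} yield $\err(x)\ge\frac18$ at these points. By \eqref{eq:excess} and \eqref{eq:gfacts},
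\[
\Ex_{n,k}\gtrsim\int_0^{t_0}g(t)\dd t\ge\tfrac12t_0g(t_0)\gtrsim\Psi_\sigma(b).
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:converse}}

Let $\Omega$ be the interior of the support of $X$. It is open and convex, and it meets $H$. Let $\nu$ be the finite signed measure with density $hp$. Both $\mu_r(x)$ and $\nu(B_r(x))$ are continuous in $(x,r)$. Call $\rho_0\in(0,1)$ \emph{biased} if some $x_0\in\Omega\cap H$ and $r_0>0$ satisfy $\mu_{r_0}(x_0)=\rho_0$ and $\nu(B_{r_0}(x_0))\ne0$.

\paragraph{The classifier is inconsistent near a biased ratio.}
Since $\Omega$ is convex and contains $x_0$, the map $r\mapsto\mu_r(x_0)$ is strictly increasing near $r_0$. By continuity, there are radii $r_1<r_0<r_2$, a ball $O\subseteq\Omega$ centered at $x_0$, and an open interval $J\ni\rho_0$ with two properties. First, $\mu_{r_1}(x)<\rho<\mu_{r_2}(x)$ for all $x\in O$ and $\rho\in J$. Second, $m_r(x)$ has a fixed sign and is bounded away from zero on $O\times[r_1,r_2]$.

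Let $\rho\in J$, $k=\lfloor\rho n\rfloor$ and $x\in O$. With probability tending to one, $R_{(k+1)}(x)\in[r_1,r_2]$, and the conditionally binomial vote returns the label given by that sign. This label disagrees with the Bayes rule on one half of $O$, where $|h|p$ has a positive integral. Fatou's lemma gives $\liminf_n\Ex_{n,k}>0$.

\paragraph{A biased ratio exists.}
We use the classical fact that spherical means centered on a hyperplane determine the even part of a function \cite{CH62}, and include a proof in our setting. Suppose no ratio is biased. Then $\nu(B_r(x))=0$ for all $x=(0,w)\in\Omega\cap H$ and all $r>0$, where balls of full mass are covered by continuity. Integrating over $r$ gives $\int e^{-a\|y-x\|^2}\nu(\mathrm dy)=0$ for $a>0$. Writing $y_\perp$ for the component of $y$ in $H$, this says that
\[
\int\exp\big(-a\|y\|^2+2aw^\top y_\perp\big)\,\nu(\mathrm dy)=0.
\]
So the image of $\nu$ under $y\mapsto(\|y\|^2,y_\perp)$ has a Laplace transform that converges absolutely and vanishes on a nonempty open subset of $\R^d$. The image measure is therefore zero. The map identifies exactly the pairs $y,\bar y$, so $h(y)(p(y)-p(\bar y))=0$ almost everywhere. As $h\neq0$ off $H$, the design is symmetric, a contradiction.

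\paragraph{Gaussian designs.}
If $\cN(0,\Sigma)$ is not symmetric, there is a $w$ such that $w^\top W$ is correlated with $T$. Fix $\rho\in(0,1)$. The ball of mass $\rho$ centered at $(0,aw)$ corresponds to the event $\{\|X\|^2/(2a)-w^\top W<c_a\}$ for some $c_a$. As $a\to\infty$, $c_a$ tends to the $\rho$-quantile $c_\infty$ of $-w^\top W$. The $\nu$-measure of the ball then tends to $\E\big[h(X)\,\P[-w^\top W<c_\infty\mid T]\big]$. The conditional probability is strictly monotone in $T$, while $h$ is an odd function of $T$ with the sign of $T$. The limit is thus nonzero, and every $\rho$ is biased.\qed

\section{Proofs for Section~\ref{sec:gauss}}

Here $h$ depends only on $t$, and we write $h(t)$. We may take $Y=\ind{T+\sigma\xi>0}$, with $\xi$ an independent standard logistic variable. Its density is even and log-concave. For a test point $x=(t,w)$, let
\[
S\triangleq\|W-w\|^2,\qquad F(y)\triangleq\P[S<y].
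\]
The function $F$ is log-concave by \ref{L1}, and smooth with $F'>0$ on $(0,\infty)$.

\subsection{Proof of Theorem~\ref{thm:allk}}\label{app:allk}

For $q\in(0,1]$ define
\[
\ell(q)\triangleq(\sigma+q^{1/d})\sqrt{1+\frac d{\log(e/q)}},\qquad M(x)\triangleq\exp\Big(\frac{5\|x\|^2}{8d}\Big),\qquad q_0\triangleq\frac1{400}.
\]
The function $\ell$ is increasing. For $a\ge1$ with $aq\le1$,
\begin{equation}\label{eq:doubling}
\ell(aq)\le a^{1/3}\sqrt{1+\log a}\;\ell(q)\le a\,\ell(q).
\end{equation}
The next two lemmas, proved in Appendix~\ref{app:lemmas}, bound the signal in a ball of mass $q=\mu_r(x)$. Both assume $d\ge3$.

\begin{lemma}\label{lem:lower}
If $t>0$ and $q\le q_0$, then $m_r(x)\ge1-\exp\big(-\frac{c\,(t\wedge1)}{M(x)\ell(q)}\big)$.
\end{lemma}

\begin{lemma}\label{lem:upper}
If $0<t\le\frac12$, $d/4\le\|w\|^2\le9d$ and $q\le\frac12$, then $m_r(x)\lesssim t/\ell(q)$.
\end{lemma}

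Let $\rho=k/n$ and $b=\ell(\rho)/\sqrt k$, so that $b\asymp b_{n,k}$. If $\rho\ge q_0/4$, then $b\asymp(1+\sigma)\sqrt{d/n}$, and the claim is Theorem~\ref{thm:main} with $\deff=6d$. Assume from now on that $\rho<q_0/4$.

\paragraph{Upper bound.}
As before, we may assume $b\le1$. For $y>0$ we have $1-(1-e^{-y})^2\le e^{-c(y\wedge y^2)}$. Indeed, the ratio of $-\log(1-(1-e^{-y})^2)$ to $y\wedge y^2$ is continuous and positive, and tends to $1$ at $0$ and at $\infty$. Also $k(y\wedge y^2)\ge\sqrt k\,y-1$. Proposition~\ref{prop:vote} and Lemma~\ref{lem:lower} therefore give
\begin{equation}\label{eq:err-allk}
\err(x)\lesssim\E\exp\Big(-\frac{c\sqrt k\,(t\wedge1)}{M(x)\ell(U)}\Big)+\P[U>q_0].
\end{equation}
Since $\E U\le2\rho\le q_0/2$, Chebyshev's inequality gives $\P[U>q_0]\lesssim1/n\le\rho^{2/d}/k\le b^2$. This term contributes $\lesssim g(1)b^2\le\Psi_\sigma(b)$ to \eqref{eq:excess}.

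For the first term, let $B\triangleq M((0,W))\,\ell(U)/\sqrt k$, with $U$ independent of $W$. By \eqref{eq:doubling} and \eqref{eq:U}, $\E\ell(U)^2\le\ell(\rho)^2\,\E(1+U/\rho)^2\lesssim\ell(\rho)^2$. Moreover,
\[
\E M((0,W))^2=\Big(1-\frac5{2d}\Big)^{-(d-1)/2}\lesssim1\qquad\text{for }d\ge3.
\]
Hence $\E B^2\lesssim b^2$. Note also that $M(x)^2\le e^{5t^2/12}M((0,w))^2$. Up to a constant factor, the points with $t\le1$ contribute at most
\[
\E\int_0^\infty g(t)e^{-ct/B}\dd t\lesssim\E\min\{B,B^2/\sigma\}\lesssim\Psi_\sigma(b).
\]
For $t>1$ we use $e^{-c/y}\lesssim y^2$ and $g(t)\le tg(1)$. These points contribute
\[
\lesssim g(1)\,\E B^2\int_1^\infty te^{5t^2/12}\phi(t)\dd t\lesssim g(1)b^2\le\Psi_\sigma(b).
\]

\paragraph{Lower bound.}
By \eqref{eq:U} and Markov's inequality, the event $\{\rho/4\le U\le1/2\}$ has probability at least $1/2$. On this event $\ell(U)\ge\ell(\rho)/4$ by \eqref{eq:doubling}. Let $d/4\le\|w\|^2\le9d$ and $0<t\le t_0\triangleq c_1(b\wedge1)$. For small enough $c_1$, Lemma~\ref{lem:upper} gives $km_r(x)^2\le\frac12$ at the corresponding radii, so $\err(x)\ge\frac18$. The Paley--Zygmund and Markov inequalities give
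\[
\P[d/4\le\|W\|^2\le9d]\ge\tfrac12\big(\tfrac58\big)^2-\tfrac19>0.
\]
Hence $\Ex_{n,k}\gtrsim\int_0^{t_0}g(t)\dd t\gtrsim\Psi_\sigma(b)$.\qed

\subsection{Proofs of the Lemmas}\label{app:lemmas}

We begin by comparing the ball with a Gaussian kernel.

\begin{lemma}\label{lem:compare}
Let $t,r>0$. Put $\lambda=(\log F)'(r^2)$, $\omega=(1+2\lambda)^{-1/2}$ and $u_0=\frac{2\lambda}{1+2\lambda}t$. With $Z\sim\cN(0,1)$ independent of $\xi$,
\[
m_r(x)\ge\P[|\omega Z+\sigma\xi|\le u_0]\ge1-\exp\Big(-\frac{c\,u_0}{\sigma+\omega}\Big).
\]
\end{lemma}
\begin{proof}
Let $K(z)=F(r^2-z^2)e^{\lambda z^2}$. It is nonincreasing on $[0,\infty)$, because $(\log F)'\ge\lambda$ on $(0,r^2]$. Given $X\in B_r(x)$, the density of $T$ at $u$ is proportional to
\[
\phi(u)F\big(r^2-(u-t)^2\big)\ \propto\ \phi\Big(\frac{u-u_0}\omega\Big)K(|u-t|).
\]
For $z\ge0$ let $K_-(z)=K(t-u_0+z)$ and $K_+(z)=K(|t-u_0-z|)$. These are the values of the last factor at $u=u_0-z$ and $u=u_0+z$. As $0<u_0<t$, the function $K_-$ is nonincreasing and $K_+\ge K_-$.

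Let $\tilde h(z)=\frac12\big(h(u_0+z)+h(u_0-z)\big)$. Apart from the single point $z=u_0$ when $\sigma=0$, this equals $\P[|z+\sigma\xi|\le u_0]$. It is nonincreasing for $z\ge0$, since $\xi$ is symmetric and unimodal. Put $\zeta=\omega|Z|$ and
\[
m^*\triangleq\E\tilde h(\zeta)=\P[|\omega Z+\sigma\xi|\le u_0]\le\tilde h(0)=h(u_0).
\]
Then $m_r(x)-m^*$ is a positive multiple of
\[
2\,\E\big[K_-(\zeta)\big(\tilde h(\zeta)-m^*\big)\big]+\E\big[(K_+-K_-)(\zeta)\big(h(u_0+\zeta)-m^*\big)\big].
\]
The first expectation is the covariance of two nonincreasing functions of $\zeta$, so it is nonnegative. The second has a nonnegative integrand, because $h$ is nondecreasing. This proves the first inequality.

The variable $\omega Z+\sigma\xi$ is symmetric and log-concave, with standard deviation $\asymp\sigma+\omega$. By \ref{L1} and \ref{L2}, the function $y\mapsto\log\P[|\omega Z+\sigma\xi|>y]$ is concave on $[0,\infty)$, with value $0$ and slope at most $-c/(\sigma+\omega)$ at the origin. The second inequality follows.
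\end{proof}

We also need two consequences of the following identity. For $Z\sim\cN(0,I_j)$ and $a\in\R^j$,
\[
\P[\|Z-a\|<r]=\frac{r^je^{-\|a\|^2/2}}{(2\pi)^{j/2}}\int_{\|z\|<1}e^{-r^2\|z\|^2/2}\cosh(ra^\top z)\dd z.
\]
The logarithmic derivative of the integrand in $r$ lies in $[-r,\|a\|]$. With $j=d-1$ and $a=w$, this gives
\begin{equation}\label{eq:slope}
\frac{d-1}{2y}-\frac12\le(\log F)'(y)\le\frac{d-1}{2y}+\frac{\|w\|}{2\sqrt y}.
\end{equation}
Next take $j=d$, $a=x$ and the radius $r\wedge\sqrt d$. The integrand is then at least $e^{-d/2}$, and the unit ball has volume at least $(2/\sqrt d)^d$. With $q=\mu_r(x)$ we get
\begin{equation}\label{eq:radius}
r\wedge\sqrt d\lesssim\sqrt d\,q^{1/d}e^{\|x\|^2/(2d)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $L=\log(e/q)$ and $\chi=\|x\|^2/d$.

\medskip\noindent\textbf{The case $t\le1$.}
Take $\lambda,\omega,u_0$ from Lemma~\ref{lem:compare}. By \eqref{eq:slope}, $\omega^2\le1\wedge\frac{r^2}{d-1}$, so \eqref{eq:radius} gives $\omega\lesssim q^{1/d}e^{\chi/2}$. We claim that
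\begin{equation}\label{eq:lambda}
1/\lambda\lesssim\sqrt{(1+\chi)(1+d/L)}.
\end{equation}
Since $\sqrt{1+\chi}\,e^{\chi/2}\lesssim M(x)$, these two bounds imply $u_0/(\sigma+\omega)\gtrsim t/(M(x)\ell(q))$, and Lemma~\ref{lem:compare} gives the result.

If $r^2\le(d-1)/2$, then $\lambda\ge\frac12$ by \eqref{eq:slope}, and \eqref{eq:lambda} holds. Suppose that $r^2>(d-1)/2\ge1$, and put $L'=-\log F(r^2)$. We check that $L'\ge\log2$ and $L'\gtrsim L\wedge d$.
\begin{itemize}
\item If $r<\|w\|/2$, then $F(r^2)\le\Phi(-\|w\|/2)\le\frac12e^{-r^2/2}\le\frac12e^{-(d-1)/4}$.
\item If $r\ge\|w\|/2$, then \eqref{eq:slope} gives $(\log F)'\le\frac43+\frac2{\sqrt3}<3$ on $[r^2-\frac14,r^2]$. Also $q\ge\P[|T-t|\le\frac12]\,F(r^2-\frac14)\ge\frac15F(r^2-\frac14)$. Hence $F(r^2)\le5e^{3/4}q\le11q\le\sqrt{q/e}$, where the last step uses $q\le q_0$. So $L'\ge L/2\ge\log2$.
\end{itemize}
Let $v_S^2=\Var S=2(d-1)+4\|w\|^2\lesssim d(1+\chi)$. For $a\ge0$,
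\[
\log\E e^{-a(S-\E S)}=(d-1)\Big(a-\frac12\log(1+2a)\Big)+\frac{2a^2\|w\|^2}{1+2a}\le\frac{a^2v_S^2}2.
\]
The Chernoff bound then gives $r^2\ge\E S-v_S\sqrt{2L'}$. Chebyshev's inequality gives $F(\E S+2v_S)\ge\frac34>F(r^2)$. By concavity of $\log F$,
\[
\lambda\ge\frac{L'-\log(4/3)}{v_S(2+\sqrt{2L'})}\gtrsim\frac{\sqrt{L'}}{v_S}\gtrsim\sqrt{\frac{L\wedge d}{d(1+\chi)}},
\]
which proves \eqref{eq:lambda}.

\medskip\noindent\textbf{The case $t>1$.}
We use the two-point reflection argument from symmetrization theory; see \cite{BT76}. Choose $x'=(1,w')$ with $\|x'\|=\|x\|$, and let $\Gamma$ be the linear reflection that exchanges $x$ and $x'$. It preserves the Gaussian density $p$. Hence $\mu_r(x')=q$, and
\[
q\big(m_r(x)-m_r(x')\big)=\int_{B_r(x)\setminus B_r(x')}\big(h(\theta^\top y)-h(\theta^\top\Gamma y)\big)\,p(y)\dd y.
\]
Each $y$ in this domain is closer to $x$ than to $x'$, so $y-\Gamma y$ is a positive multiple of $x-x'$. Then $\theta^\top y>\theta^\top\Gamma y$, and the integrand is nonnegative. Thus $m_r(x)\ge m_r(x')$. Since $M(x')=M(x)$, the first case applied to $x'$ completes the proof.
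\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Since $q\le\frac12$, Markov's inequality gives $r^2\le2(d+\|x\|^2)\lesssim d$. With \eqref{eq:radius}, this yields
\begin{equation}\label{eq:r-small}
r\lesssim\sqrt d\,q^{1/d}.
\end{equation}
Let $X'$ have the law of $X$ given $X\in B_r(x)$, independently of $\xi$. This law is log-concave and invariant under all orthogonal maps that fix $e_1\triangleq x/\|x\|$. Write $\theta=\gamma e_1+\sqrt{1-\gamma^2}\,e_2$ with a unit vector $e_2\perp e_1$. Here $\gamma=t/\|x\|\le2t/\sqrt d$, so $\gamma^2\le\frac13$. Put
\[
A=e_1^\top X',\qquad \omega_\perp^2=\Var(e_2^\top X'),\qquad Z=\sqrt{1-\gamma^2}\,e_2^\top X'+\sigma\xi.
\]
The pair $(A,Z)$ is log-concave and has the same law as $(A,-Z)$. By this symmetry and Lemma~\ref{lem:slab},
\begin{equation}\label{eq:axial}
m_r(x)=\E\operatorname{sign}(\gamma A+Z)\le\P[|Z|\le\gamma|A|]\lesssim\frac t{\sqrt d}\cdot\frac{\|A\|_{L^2}}{\sigma+\omega_\perp}.
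\end{equation}
We have $|A|\le\|x\|+r\lesssim\sqrt d$. Jensen's inequality gives $\exp(\E A^2/4)\le\E e^{A^2/4}\le\sqrt2/q$. So $\E A^2\lesssim d\wedge\log(e/q)$.

It remains to show that $\omega_\perp\gtrsim q^{1/d}$. The density of $X'$ is at most $(2\pi)^{-d/2}/q$, so its differential entropy is at least $\log q+\frac d2\log(2\pi)$. Its covariance matrix has one eigenvalue $\Var A\le r^2$ and $d-1$ eigenvalues $\omega_\perp^2$. The Gaussian law maximizes entropy for a given covariance, so
\[
r\,\omega_\perp^{d-1}\ge e^{-d/2}q.
\]
By \eqref{eq:r-small}, $\omega_\perp^{d-1}\ge e^{-d/2}q^{(d-1)/d}/(C\sqrt d)$, and hence $\omega_\perp\gtrsim q^{1/d}$. Substituting both bounds in \eqref{eq:axial} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:const}}\label{app:const}

\paragraph{The limiting signal.}
Consider any sequence of balls with $d\to\infty$, $0<t\to0$, $\|w\|^2/d\to1$ and $\mu_r(x)\to\rho$. The variable $S$ is distributed as the independent sum $(Z-\|w\|)^2+\chi^2_{d-2}$ with $Z\sim\cN(0,1)$. Hence $\sup F'\lesssim d^{-1/2}$ for $d\ge4$, since the $\chi^2_{d-2}$ density obeys this bound. By the central limit theorem, $\tilde F(y)\triangleq F(\E S+\sqrt{6d}\,y)$ converges uniformly to $\Phi(y)$. As $\mu_r(x)=\E F(r^2-(T-t)^2)$, it follows that $(r^2-\E S)/\sqrt{6d}\to z_\rho$.

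The functions $\log\tilde F$ are concave and converge to the smooth function $\log\Phi$, so their derivatives converge locally uniformly. Therefore $\sqrt{6d}\,F'(r^2-y)\to\phi(z_\rho)$ uniformly for bounded $y$. By \eqref{eq:crescent},
\[
\mu_r(x)m_r(x)=\int_0^\infty h(u)\phi(u)\Big(F\big(r^2-(u-t)^2\big)-F\big(r^2-(u+t)^2\big)\Big)\dd u.
\]
The two arguments of $F$ differ by $4ut$. Dominated convergence gives
\begin{equation}\label{eq:limit-signal}
\frac{\sqrt{6d}}t\,m_r(x)\longrightarrow\frac{4\phi(z_\rho)}\rho\int_0^\infty uh(u)\phi(u)\dd u=\frac{2a_\sigma\phi(z_\rho)}\rho.
\end{equation}

\paragraph{The limiting risk.}
Fix $u>0$ and set $t=u\sqrt{d/n}$. Along any sequence as above, \eqref{eq:limit-signal} gives $\sqrt k\,m_r(x)\to\Lambda u$, where
\[
\Lambda^2\triangleq\frac{2a_\sigma^2\phi(z_\rho)^2}{3\rho}.
\]
The central limit theorem for binomial laws then gives $\beta_k(m_r(x))\to2\Phi(-\Lambda u)$. Now $\|W\|^2/d\to1$ and $U\to\rho$ in probability, and $\beta_k\le1$. So Proposition~\ref{prop:vote} yields $\E\err((t,W))\to2\Phi(-\Lambda u)$.

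We have $h(t)\le t/(2\sigma)$ and $h(t)\sim t/(2\sigma)$ as $t\downarrow0$. For fixed $u_1$, by bounded convergence, $n/d$ times the part of \eqref{eq:excess} with $t\le u_1\sqrt{d/n}$ tends to
\[
\frac1{2\sigma\sqrt{2\pi}}\int_0^{u_1}2u\,\Phi(-\Lambda u)\dd u.
\]
For the remaining part, use \eqref{eq:err-upper} with $v_0(w)^2=2d+4\|w\|^2$ and the inequality $e^{-y}\le y^{-2}$. With constants depending on $\sigma$ and $\rho$, this gives $\E\err((t,W))\lesssim u^{-4}+1/n$ for all $u>0$. So $n/d$ times the remaining part is $\lesssim u_1^{-2}+1/d$. Finally, let $u_1\to\infty$ and use $\int_0^\infty2u\,\Phi(-\Lambda u)\dd u=1/(2\Lambda^2)$. We obtain
\[
\frac nd\,\Ex_{n,k}\longrightarrow\frac1{4\sqrt{2\pi}\,\sigma\Lambda^2}=\frac{3\rho}{8\sqrt{2\pi}\,\sigma a_\sigma^2\phi(z_\rho)^2},
\]
as claimed.\qed

\end{document}
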